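\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand\bp{{\bf p}}
\newcommand\bq{{\bf q}}
\newcommand\br{{\bf r}}
\newcommand\CC{Clique_{n,\omega}\cup Color_{n,\xi}}
\newcommand\Ex{{\mathbb E}}
\newcommand\Pind{\Psi_{\rm ind}}
\newcommand\Pdiag{\Psi_{\rm diag}}

\begin{document}

\title{A lower bound via randomized feasible interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized feasible interpolation, introduced by Kraj\'{\i}\v cek (JML, 2018),
turns a refutation whose lines have small randomized communication complexity
into a dag-like protocol that errs with small probability. We prove a lower
bound for such protocols when each node uses a bounded number of rounds. For the
clique-coloring problem on $n$ vertices with suitable parameters, polynomial size
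and $n^{\gamma}$ bits per node force the error to be at least $n^{-O(1)}$, where
$\gamma>0$ is a constant. It follows that dag-like semantic refutations of the
clique-coloring formulas, of any depth, need $n^{\Omega(\log\log n)}$ lines if the
clique player and the coloring player can evaluate each line, with two-sided error,
using $O(\log n)$ bits, or using $n^\gamma$ bits and $O(1)$ rounds.
\end{abstract}

\maketitle

\section{Introduction}

Take an unsatisfiable set of clauses and divide its variables between two players,
Alice and Bob. A {\em semantic refutation} of the set is a sequence of Boolean
functions, its {\em lines}, in which every line is an initial clause or is implied
by at most two earlier lines, and the last line is the constant $0$. A line may be
used any number of times.

The standard example is the set of clique-coloring clauses \cite{K97}. It has
variables $p_{ij}$ for the edges of a graph on $[n]$, variables $q_{ui}$ for a map
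from $[\omega]$ to $[n]$, and variables $r_{iv}$ for a map from $[n]$ to $[\xi]$,
where $\omega>\xi$:
\begin{enumerate}
\item $\bigvee_{i} q_{ui}$, for $u\in[\omega]$,
\item $\neg q_{ui}\vee\neg q_{vi}$, for $u\ne v\in[\omega]$, $i\in[n]$,
\item $\neg q_{ui}\vee\neg q_{vj}\vee p_{ij}$, for $u\ne v\in[\omega]$, $i\ne j\in[n]$,
\item $\bigvee_{v} r_{iv}$, for $i\in[n]$,
\item $\neg r_{iu}\vee\neg r_{iv}$, for $u\neq v\in[\xi]$, $i\in[n]$,
\item $\neg r_{iv}\vee\neg r_{jv}\vee\neg p_{ij}$, for $v\in[\xi]$, $i\ne j\in[n]$.
\end{enumerate}
We write $Clique_{n,\omega}$ for (1)--(3) and $Color_{n,\xi}$ for (4)--(6). Alice
gets the variables $\bp,\bq$ and Bob gets $\br$. If they can evaluate each line by a
{\em deterministic} protocol with $L$ bits, then feasible interpolation \cite{K97}
turns a refutation with $k$ lines into a monotone circuit of size $k2^{O(L)}n^{O(1)}$
separating $\omega$-cliques from $\xi$-colorable graphs, and the lower bound of Alon
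and Boppana \cite{AB} applies.

Many natural lines are easy only for {\em randomized} protocols. This does no harm
when the refutation is tree-like \cite{IPU}. In a dag-like refutation, however,
replacing the lines by approximations creates false inferences, and even rare false
inferences can destroy the circuit.

The same difficulty arises for random resolution \cite{BKT}. Extending its
definition, let a {\em $\delta$-random semantic refutation} be a distribution on
semantic refutations that use a set $\Delta$ of additional initial lines, such that
each fixed assignment satisfies $\Delta$ with probability at least $1-\delta$. Its
number of lines is the maximum over all samples. Kraj\'{\i}\v cek \cite{K17} obtained
an interpolation theorem for random resolution by covering the errors with $d$
rectangles and deleting the shorter side of each. This requires $d\delta^{1/2}<1$.
Pudl\'ak and Thapen \cite{PT} proved lower bounds for random resolution with constant
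$\delta$, by an argument that depends on the lines being clauses.

In \cite{K18} Kraj\'{\i}\v cek showed that refutations whose lines have small
randomized communication complexity yield {\em randomized dag-like protocols}, and
that these yield monotone circuits with a local oracle. He left open the problem of
proving lower bounds for either model. Deleting sides of rectangles does not solve
it: with $L$ bits per node there can be $2^{L}$ erroneous rectangles, while the error
of an $L$-bit protocol cannot in general be pushed below $2^{-L}$.

Several special cases have been treated since. Kraj\'{\i}\v cek and Oliveira
\cite{KO} proved lower bounds for circuits with a local oracle that have depth two,
or in which each clique lies in few oracle rectangles. Braun \cite{Bra} proved an
exponential lower bound for resolution over parities, the system that motivated
\cite{K18}, and Pang \cite{Pan} did so for resolution over polynomials of constant
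degree. Both proofs rest on the algebraic form of the lines. Closest to our result is
a theorem of Sheshadri \cite[Thm.~1.5]{She}. It gives an exponential bound for
arbitrary lines with cheap {\em one-sided} protocols, namely protocols that never
declare a true line false. As he points out, this excludes lines whose falsity is an
equality test. We know of no earlier superpolynomial bound for arbitrary lines with
cheap protocols of two-sided error. In this paper we prove one.

Section \ref{schemes} reduces refutations and protocols to a common combinatorial
object. Sections \ref{positions} and \ref{potential} develop two tools, and Section
\ref{bound} combines them to get the theorems below.

Throughout, $0<\kappa<1/2$ is fixed, $\gamma:=\kappa/1000$, $n$ is sufficiently
large, and
$$
n^{\kappa}\le\xi<\omega\le n^{1-\kappa}.
$$
Implicit constants may depend on $\kappa$, and logarithms are binary. A randomized
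protocol for a line uses public coins and has two-sided error $1/3$. It has
{\em $\rho$ rounds} if the players alternately send $\rho$ messages, the last one
from Alice, and then Bob outputs the answer.

\begin{thm}\label{main}
Assume that $\CC$ has a semantic refutation with $k$ lines.
\begin{enumerate}
\item If each line has a randomized protocol with $O(\log n)$ bits, in any number of
rounds, then $k\ge n^{\Omega(\log\log n)}$. With $(\log n)^{1+o(1)}$ bits, $k$ is
still superpolynomial.
\item If each line has a $\rho$-round randomized protocol with at most $n^\gamma$
bits, where $2\le\rho\le(\log n)^{1/10}$, then $k\ge n^{\Omega(\log\log n/\log\rho)}$.
\item If each line has a one-round randomized protocol with at most $n^\gamma$ bits,
then $k\ge n^{\Omega(\log n/\log\log n)}$.
\end{enumerate}
\end{thm}

The next theorem concerns the protocols of \cite{K18}, whose definition is recalled
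in Section \ref{schemes}. Where the method of \cite{K17} needs the error to be
exponentially small in the communication, it needs only a polynomially small error.

\begin{thm}\label{protocols}
For all constants $d,\rho$ there is a constant $C$ such that for large $n$:
\begin{enumerate}
\item Every randomized dag-like protocol for the monotone Karchmer--Wigderson game of
$\omega$-cliques and $\xi$-colorable graphs that has size at most $n^d$, and uses at
most $n^\gamma$ bits and $\rho$ rounds per node, has error greater than $n^{-C}$.
\item $\CC$ has no $n^{-C}$-random semantic refutation with at most $n^d$ lines in
which each line has a $\rho$-round randomized protocol with at most $n^\gamma$ bits.
\end{enumerate}
\end{thm}

Since the form of the lines plays no role, different kinds of reasoning may be mixed
in one refutation. Call an {\em atom} any of the following:
\begin{enumerate}
\item[(a)] a system of any number of linear equations over a field, which may vary
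from atom to atom;
\item[(b)] a linear inequality with arbitrary real coefficients;
\item[(c)] an equation $\sum_{i\le n^{\gamma/4}}f_i(\bp,\bq)g_i(\br)=0$, where
$f_i,g_i$ are arbitrary functions whose values are integers with at most $n$ bits.
\end{enumerate}

\begin{cor}\label{mixed}
A semantic refutation of $\CC$ in which each line is a Boolean function of at most
$n^{\gamma/2}$ atoms has $n^{\Omega(\log\log n)}$ lines.
\end{cor}

This one system contains resolution over parities, cutting planes, and resolution
over cutting planes of width $n^{\gamma/2}$ with unbounded coefficients. Atoms (a)
and (b) give the equality and inequality tests of the dag-like protocols studied in
\cite{GGKS,Fol}. Atoms (c) give the integer inner product, which is hard for
deterministic protocols even with an equality oracle \cite{CLV}.

Our bounds are not exponential, and for resolution over parities alone they are
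weaker than that of \cite{Bra}. We also solve the problem of \cite{K18} only under
the restrictions in Theorem \ref{protocols}: the number of rounds is bounded, and $C$
depends on $d$ and $\rho$. In particular, we do not obtain a lower bound for circuits
with a local oracle of constant locality.

The proof walks from the last line towards the initial ones, maintaining a product
distribution on the inputs. For a parameter $K=n^{\Omega(1)}$ we show by induction on
$j$ that one can get past any $K^j$ consecutive lines by conditioning on a set whose
measure is not too small. Doing this $K$ times in a row would multiply the losses in
measure. We avoid that by hiding each such move among many moves that condition the
two players independently. A potential function then shows that the walk is unlikely
to end inside a small set recognized by a short protocol with few rounds.

\section{Feasible interpolation via schemes}\label{schemes}

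Let $U$ be the set of graphs on $[n]$ containing an $\omega$-clique and $V$ the set
of $\xi$-colorable graphs. In the monotone Karchmer--Wigderson game $KW^m$, Alice has
$u\in U$, Bob has $v\in V$, and they look for an edge of $u$ missing from $v$.

A dag-like protocol \cite{K97} is a tuple $(G,{\sf lab},F,S)$. Here $G$ is a directed
acyclic graph with one root, and ${\sf lab}$ labels its leaves by pairs of vertices
from $[n]$. The strategy $S(u,v,z)$ picks a successor of each inner node $z$, and
$F(u,v)$ is a set of nodes containing the root. It is required that
\begin{enumerate}
\item[(i)] $S(u,v,z)\in F(u,v)$ for every inner node $z\in F(u,v)$, and
\item[(ii)] ${\sf lab}(z)$ is a correct answer for every leaf $z\in F(u,v)$.
\end{enumerate}
A {\em randomized dag-like protocol with error $\delta$} \cite[Def.~2.1]{K18} is a
distribution on such tuples where, for every $(u,v)$, each of (i) and (ii) is allowed
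to fail with probability at most $\delta$. Its size is the largest number of nodes in
a sample. It {\em uses $L$ bits and $\rho$ rounds per node} if, in every sample and
for every $z$, both the truth value of $z\in F(u,v)$ and the node $S(u,v,z)$ are
determined by the transcripts of deterministic protocols with at most $L$ bits and at
most $\rho$ messages.

We use only special inputs. Put
$$
K:=\lfloor n^{\kappa/100}\rfloor,\qquad m:=K^{100},\qquad
X:=[m]^\omega,\qquad Y:=[\xi]^{[\omega]\times[m]} .
$$
Then $\xi\ge m$, $\omega m\le n$ and $n^\gamma=O(K^{1/10})$. Identify
$[\omega]\times[m]$ with a subset of $[n]$. Alice's input $x\in X$ stands for the
clique on the vertices $(i,x_i)$. Bob's input $y\in Y$ is a coloring, extended by
color $1$ to the rest of $[n]$, and stands for the corresponding complete
multipartite graph. The correct answers in $KW^m$ are the {\em collisions}: pairs
$(i,x_i),(j,x_j)$ with $i\ne j$ that get the same color. The collision is {\em in}
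$J\subseteq[\omega]$ if $i,j\in J$. The {\em density} of a subset of $X\times Y$ is
its uniform measure.

A {\em $(\rho,L)$-test} is a deterministic protocol on $X\times Y$ with $\rho$
alternating messages of fixed, possibly zero, lengths totalling at most $L$ bits. The
last message is Alice's, and Bob then accepts or rejects according to $y$ and the
transcript. We use the same symbol for a test and for the set of inputs it accepts.
The inputs accepted with a given transcript $\pi$ form a rectangle
$A_\pi\times B_\pi$, where $A_\pi$ is the set of all $x$ consistent with $\pi$. We
call these rectangles the {\em blocks} of the test.

A {\em $\rho$-scheme} of length $s$ is a sequence $T_1,\dots,T_s$ of
$(\rho,K)$-tests, the first $s_0<s$ of which are called {\em error tests}, such that:
\begin{enumerate}
\item $T_s$ accepts all inputs without communication.
\item For each $t>s_0$ there is a deterministic {\em search protocol} with at most
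$K$ bits whose transcript on any $(x,y)\in T_t$ names either a collision of $(x,y)$
or an index $t'<t$ with $(x,y)\in T_{t'}$.
\end{enumerate}

The following lemma is a version of \cite[Thms.~2.4 and 2.5]{K18} that keeps track of
rounds.

\begin{lem}\label{toscheme}
Let $\rho\le\log K$.
\begin{enumerate}
\item A randomized dag-like protocol for $KW^m$ of size $k$ and error $\delta$, using
$n^\gamma$ bits and $\rho$ rounds per node, yields a $(3\rho+4)$-scheme of length at
most $2k$ whose error tests have density at most $2\delta$.
\item Let $\delta\ge2^{-K^{2/3}}$. A $\delta$-random semantic refutation of $\CC$
with $k$ lines, each having a $\rho$-round randomized protocol with at most
$n^\gamma$ bits, yields a $\rho$-scheme of length at most $2k$ whose error tests have
density at most $3\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) By averaging, fix a sample for which the inputs violating (i) or (ii) have
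density at most $2\delta$. For a node $z$ let $T_z$ test whether $z\in F$, using the
trivial test for the root. Let $E_z$ test whether (i) or (ii) fails at $z$. For an
inner node, $E_z$ runs three of the given protocols in sequence. For a leaf it runs
one, and then Alice says whether ${\sf lab}(z)$ is an edge of her clique. After
padding, all these are $(3\rho+4,K)$-tests.

List the $E_z$ first, as error tests, and then the $T_z$ with successors before
predecessors. The search protocol at an inner node $z$ computes the successor $z'$
chosen by $S$, decides whether $z'\in F$, and names $T_{z'}$ or $E_z$ accordingly. At
a leaf it checks the label and names the collision or $E_z$.

(2) A pair $(x,y)$ defines an assignment in which $\bq$ describes the clique $x$,
$\bp$ its edges, and $\br$ the coloring $y$. Fix a sample whose $\Delta$ is falsified
on a set of density at most $\delta$. Clauses (1)--(5) are never falsified, and we
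give them the empty test. The falsity of a clause (6) is decided exactly with one bit
from Alice, and it exhibits a collision.

For any other line $P$, repeat its protocol $O(K^{2/3})$ times in parallel, take the
majority, and fix the coins by averaging. We get a $\rho$-round test $T_P$ with
$O(\rho n^\gamma K^{2/3})=o(K)$ bits that differs from the set where $P$ is false on
a set of density at most $\delta$. For the last line use the trivial test. Let $E_P$
accept when $T_P$ accepts and the tests of all premises of $P$ reject, the tests
being run in parallel. Lines from $\Delta$ have no premises. If $E_P$ accepts, then
one of at most three tests is wrong, or $P$ is a false line from $\Delta$. So $E_P$
has density at most $3\delta$.

List the $E_P$ first and then the tests of all lines in their order. The search
protocol for $P$ runs the tests of the premises, with Bob announcing the results. It
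names one that accepts, or $E_P$ if there is none.
\end{proof}

Our lower bounds will follow from the next statement.

\begin{thm}\label{schemebound}
Let $a,\rho\ge1$ be integers such that
$$
W:=(a+4)^{1+\rho+\dots+\rho^a}\le K^{1/2}.
$$
Then every $\rho$-scheme of length at most $K^a$ has an error test of density at
least $K^{-W}$.
\end{thm}

\section{Positions}\label{positions}

We now describe the distributions that the walk will visit. Inequalities between
measures are pointwise, and $Q|R$ denotes $Q$ conditioned on $R$. Put $D:=K^8$ and
$\eta:=K^{-7}$.

A {\em state} is a product distribution $Q=\alpha\otimes\beta$ on $X\times Y$
together with a set $I\subseteq[\omega]$ such that $x_I$ is constant on the support
of $\alpha$. It has {\em cost at most $c$} if
$$
\alpha(x)\le 2^c\,m^{3|I|/4}/|X|\quad\mbox{and}\quad\beta(y)\le 2^c/|Y|
\qquad\mbox{for all }x,y .
$$
The support of $\alpha$ has at most $|X|m^{-|I|}$ elements, so the first inequality
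implies $m^{|I|/4}\le2^c$, and hence $|I|\le c$. We say that a state is:
\begin{itemize}
\item {\em $\sigma$-spread} if for every $J$ disjoint from $I$, each value of $x_J$
has $\alpha$-probability at most $m^{-\sigma|J|}$;
\item {\em legal} if no input in its support has a collision in $I$;
\item a {\em position} if it is legal, $3/4$-spread and has cost at most $D$.
\end{itemize}
A {\em list} is a function assigning to each $x\in X$ a set $J(x)\subseteq[\omega]$
of size at most $D$. A distribution is {\em safe} if, for every list, the probability
that $(x,y)$ has a collision in $J(x)$ is at most $\eta$.

\begin{lem}\label{safe}
Every legal $1/2$-spread state of cost at most $D$ is safe. In particular, every
position is safe.
\end{lem}

\begin{proof}
Join two vertices of $[\omega]\times[m]$ if they have the same color with
$\beta$-probability more than $K^{-24}$. Take a spanning forest of this graph, with
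$f$ edges, and let $Z(y)$ count its monochromatic edges. For a uniform $y$ the edges
of a forest are monochromatic independently, each with probability $1/\xi$. By
Jensen's inequality and the bound on the cost,
$$
fK^{-24}\le\Ex_\beta Z\le\log\Ex_\beta2^Z\le D+f\log(1+1/\xi)\le D+fK^{-24}/2 .
$$
So $f\le2K^{32}$, and at most $4K^{32}$ vertices are not isolated. The probability
that $(i,x_i)$ is one of them for some $i\notin I$ is at most
$4K^{32}m^{-1/2}=4K^{-18}$.

Fix any other $x$ in the support. A pair of indices inside $I$ never collides, and
any other pair collides with probability at most $K^{-24}$. So there is a collision
in $J(x)$ with probability at most $D^2K^{-24}=K^{-8}$. Finally,
$4K^{-18}+K^{-8}\le\eta$.
\end{proof}

The next lemma is the density-restoring partition of G\"o\"os, Pitassi and Watson
\cite{GPW}.

\begin{lem}\label{partition}
Let $(\alpha\otimes\beta,I)$ be a state, $A\subseteq X$ and $\sigma,L>0$. There is a
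partition of $A$ into sets $A_0,A_1,\dots$ with $\alpha(A_0)<2^{-L}$, and for each
$\ell\ge1$ a set $J_\ell$ disjoint from $I$, such that
\begin{enumerate}
\item $x_{I\cup J_\ell}$ is constant on $A_\ell$ and
$\alpha(A_\ell)\ge2^{-L}m^{-\sigma|J_\ell|}$,
\item the state $((\alpha|A_\ell)\otimes\beta,\,I\cup J_\ell)$ is $\sigma$-spread.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A'$ be the set of elements of $A$ in the support of $\alpha$ that have not been
used yet. While $\alpha(A')\ge2^{-L}$, choose a maximal set $J_\ell$ disjoint from
$I$, possibly empty, such that some value of $x_{J_\ell}$ has probability at least
$m^{-\sigma|J_\ell|}$ under $\alpha|A'$. Let $A_\ell$ consist of the $x\in A'$ with
this value. Then (1) is immediate and (2) follows from the maximality of $J_\ell$.
What is left of $A$ at the end is $A_0$.
\end{proof}

Given a state $Q$ of cost at most $c\le D-K$, apply Lemma \ref{partition} with $A=X$,
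$\sigma=3/4$ and $L=K$. For $\ell\ge 1$ let $B_\ell$ be the set of $y$ that have no
collision in $I\cup J_\ell$ with the elements of $A_\ell$. To {\em refine} $Q$ means
to draw one of the rectangles
$$
A_0\times Y,\qquad A_\ell\times B_\ell,\qquad A_\ell\times(Y\setminus B_\ell)
$$
according to $Q$, and to condition on it. The refinement {\em succeeds} if we draw
some $A_\ell\times B_\ell$ with $\beta(B_\ell)\ge2^{-K}$. Its result is then taken
with the set $I\cup J_\ell$.

\begin{lem}\label{refine}
A successful refinement gives a position of cost at most $c+K$. There is a list $J$,
depending only on $\alpha$ and $I$, such that the refinement fails with probability
at most $2^{1-K}+Q(\mbox{there is a collision in }J(x))$.
\end{lem}

\begin{proof}
The conditioning multiplies $\alpha$ by at most $2^Km^{3|J_\ell|/4}$ and $\beta$ by
at most $2^K$. This gives the first statement. It also shows that
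$|I\cup J_\ell|\le D$ for all $\ell\geq 1$. Put $J(x):=I\cup J_\ell$ on $A_\ell$ and
$J(x):=\emptyset$ on $A_0$. The rectangle $A_0\times Y$ has measure less than
$2^{-K}$, and so has the union of the $A_\ell\times B_\ell$ with
$\beta(B_\ell)<2^{-K}$.
\end{proof}

Next we remove from a test the part where it has in effect found a collision. The
communication of the new test must not depend on the cost of the position. This is
why we use two values of $\sigma$.

\begin{lem}\label{trim}
Let $Q$ be a position of cost at most $c\le D-3K$ and let $T$ be a $(\rho,K)$-test.
There is a $(\rho,8K)$-test $T^Q\subseteq T$ such that:
\begin{enumerate}
\item $Q'(T^Q)\ge1/2$ for every position $Q'$ whose support lies in a block of $T$.
\item If $Q(T^Q)\ge2^{2-K}$, then there are disjoint rectangles $R$ of total
$Q$-measure at least $Q(T^Q)/4$, each contained in a block of $T$, such that each
$Q|R$ is a position of cost at most $c+3K$.
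\end{enumerate}
\end{lem}

\begin{proof}
For every transcript $\pi$ of $T$, partition $A_\pi$ by Lemma \ref{partition} with
$\sigma=1/2$ and $L=2K$. Since $Q$ is $3/4$-spread, for $\ell\ge1$ we have
$$
2^{-2K}m^{-|J_\ell|/2}\le\alpha(A_\ell)\le m^{-3|J_\ell|/4}.
$$
Hence $m^{|J_\ell|/4}\le2^{2K}$. This implies $|I\cup J_\ell|\le D$ and
$\alpha(A_\ell)\ge2^{-6K}$, so there are at most $2^{6K}+1$ parts.

The test $T^Q$ runs $T$, with Alice appending the index $\ell$ of her part to her
last message. Bob accepts if he accepts in $T$, unless $\ell\ge1$ and there is a
collision in $I\cup J_\ell$. He can check this because $\pi$ and $\ell$ determine
$x_{I\cup J_\ell}$.

Inside one block of $T$ the set $I\cup J_\ell$ depends only on $x$. So (1) follows
from the safety of $Q'$.

For (2), discard the blocks of $T^Q$ with $\ell=0$, and those whose side in $Y$ has
$\beta$-measure less than $2^{-2K}$. Each of the two kinds has total measure at most
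$2^K2^{-2K}$, so the remaining blocks have measure at least $Q(T^Q)/2$. Conditioning
$Q$ on one of them gives a legal $1/2$-spread state of cost at most $c+2K$, which is
safe by Lemma \ref{safe}. Its refinement therefore succeeds with probability at least
$1/2$. Take the rectangles of all the successful refinements.
\end{proof}

\section{A potential}\label{potential}

Protocols with little communication cannot tell slightly correlated inputs from
independent ones; see Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS}. We need a
statement of this kind for very rare events, and for correlations that are introduced
adaptively. We obtain it from a potential function, in the spirit of Erd\H os and
Selfridge \cite{ES}.

In this section fix an integer $w\ge0$ and put
$$
M:=K^{w+1},\qquad\theta:=\frac1{w+3},\qquad b:=\frac1{8K},
$$
so that $(MK^2)^\theta=K$. Let $T$ be a $(\rho,8K)$-test and $Q$ a finite nonnegative
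measure on its inputs, of total mass $|Q|$. If $\rho=0$, put $\Psi_T(Q):=Q(T)$.
Otherwise let $\pi$ range over the values of the first message. Let $Q_\pi$ be the
restriction of $Q$ to the rectangle where this message is $\pi$, and let $T_\pi$ be
the rest of the test on that rectangle. Put
$$
\Psi_T(Q):=\sum_\pi|Q|^b\,|Q_\pi|^{1-b-\theta}\,\Psi_{T_\pi}(Q_\pi)^\theta .
$$

\begin{lem}\label{basic}
The function $\Psi_T$ is homogeneous of degree one, superadditive and monotone. For a
probability distribution $Q$,
$$
Q(T)\le\Psi_T(Q)\le4\,Q(T)^{\theta^\rho}.
$$
\end{lem}

\begin{proof}
We use induction on $\rho$, the case $\rho=0$ being trivial. A weighted geometric
mean is homogeneous, monotone and, by H\"older's inequality, superadditive. This
gives the first statement. For a probability distribution the definition now reads
\begin{equation}\label{rec}
\Psi_T(Q)=\sum_\pi Q(\pi)^{1-b}\,\Psi_{T_\pi}(Q|\pi)^\theta .
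\end{equation}
Each term is at least $Q(\pi)Q(T|\pi)$, which gives the lower bound. There are at
most $2^{8K}$ terms, so by H\"older's inequality
$$
\Psi_T(Q)\le4^\theta\sum_\pi Q(\pi)^{1-b-\theta^\rho}
\big(Q(\pi)Q(T|\pi)\big)^{\theta^\rho}
\le4^\theta\,2^{8Kb}\,Q(T)^{\theta^\rho}\le 4\,Q(T)^{\theta^\rho}.
$$
\end{proof}

By superadditivity, passing to a random component of a mixture does not increase the
expected potential. In particular this holds when the two players choose their
components independently. The next lemma is the main step of the proof. It bounds
what correlated choices gain in terms of what independent choices lose, with a factor
that does not depend on $M$.

\begin{lem}\label{key}
Let $\alpha=\sum_i\lambda_i\alpha_i$ and $\beta=\sum_i\lambda'_i\beta_i$ be convex
combinations of probability distributions. Put $Q:=\alpha\otimes\beta$ and
$Q_{ij}:=\alpha_i\otimes\beta_j$. Assume that
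$$
0\le\mu_i\le\min(\lambda_i,\lambda'_i)\qquad\mbox{and}\qquad
\sum_i\mu_iQ_{ii}\le MQ .
$$
For a $(\rho,8K)$-test $T$ put
$$
\Psi:=\Psi_T(Q),\qquad
\Pind:=\sum_{i,j}\lambda_i\lambda'_j\Psi_T(Q_{ij}),\qquad
\Pdiag:=\sum_i\mu_i\Psi_T(Q_{ii}).
$$
Then $\Pind\le\Psi$ and
$$
\Pdiag\le(1+4/K)\Psi+8\rho K^4(\Psi-\Pind).
$$
\end{lem}

\begin{proof}
The first inequality is superadditivity. We prove the second by induction on $\rho$.
If $\rho=0$, acceptance depends only on $y$, and $\sum_i\mu_i\beta_i\le\beta$ gives
$\Pdiag\le\Psi$.

Let $\rho\ge1$ and assume that Alice sends the first message; the other case is
symmetric. Fix a value $\pi$ of this message with $\alpha(\pi)>0$, as other values
contribute nothing. Put
$$
h_i:=\alpha_i(\pi)/\alpha(\pi),\qquad\psi:=\Psi_{T_\pi}(Q|\pi),\qquad
\psi_{ij}:=\Psi_{T_\pi}\big((\alpha_i|\pi)\otimes\beta_j\big),
$$
reading $\alpha_i|\pi$ as $\alpha|\pi$ when $h_i=0$. Note that
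$\sum_i\lambda_ih_i=1$. By (\ref{rec}), the contributions of $\pi$ to $\Psi$, $\Pind$
and $\Pdiag$ are $\alpha(\pi)^{1-b}$ times, respectively,
$$
\psi^\theta,\qquad
\Sigma_{\rm ind}:=\sum_{i,j}\lambda_i\lambda'_jh_i^{1-b}\psi_{ij}^\theta,\qquad
\Sigma_{\rm diag}:=\sum_i\mu_ih_i^{1-b}\psi_{ii}^\theta .
$$
Restricting the hypotheses to $\pi$ gives
\begin{equation}\label{restricted}
\sum_i\lambda_ih_i(\alpha_i|\pi)=\alpha|\pi,\qquad
\sum_i\mu_ih_i\,(\alpha_i|\pi)\otimes\beta_i\le M\,(Q|\pi).
\end{equation}
Hence, by Lemma \ref{basic},
\begin{equation}\label{crude}
\sum_{i,j}\lambda_i\lambda'_jh_i\psi_{ij}\le\psi,\qquad
\sum_i\mu_ih_i\psi_{ii}\le M\psi .
\end{equation}
If $\psi=0$, all three contributions vanish. Otherwise define $e$, $f$ and $g$ by
$$
e=\sum_i\lambda_i|h_i-1|,\qquad
\sum_{i,j}\lambda_i\lambda'_jh_i\psi_{ij}=(1-f)\psi,\qquad
\Sigma_{\rm ind}=(1-g)\psi^\theta ,
$$
so that $0\le f\le1$. It suffices to prove
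\begin{equation}\label{goal}
\Sigma_{\rm diag}\le(1+4/K+8\rho K^4g)\,\psi^\theta .
\end{equation}

\medskip\noindent
{\bf Claim 1:} {\em $g\ge\theta f$ and $g\ge e^2/(32K)$.}

\smallskip
Let $z:=\sum_i\lambda_i\sqrt{h_i}$. Writing
$|h_i-1|=|\sqrt{h_i}-1|(\sqrt{h_i}+1)$, the Cauchy--Schwarz inequality gives
$e^2\le(2-2z)(2+2z)$, that is, $z^2\le1-e^2/4$. Now apply H\"older's inequality to
$$
h_i^{1-b}\psi_{ij}^\theta=(\sqrt{h_i})^{2b}\cdot h_i^{1-2b-\theta}\cdot
(h_i\psi_{ij})^\theta .
$$
We get $1-g\le(1-e^2/4)^b(1-f)^\theta\le(1-be^2/4)(1-\theta f)$. Both factors lie in
$[0,1]$, and the claim follows.

\medskip\noindent
{\bf Claim 2:} {\em $h^{1-b}\le\min(1,h)+|h-1|^{1-\theta}h^\theta$ for all $h\ge0$.}

\smallskip
For $h\ge1$ we have $h^{1-b}-1\le h-1\le(h-1)^{1-\theta}h^\theta$. For $h<1$ we have
$h^{1-b}-h=h^{1-b}(1-h^b)\le h^\theta(1-h)\le h^\theta(1-h)^{1-\theta}$.

\medskip
Put $\mu'_i:=\mu_i\min(1,h_i)$. By Claim 2,
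$$
\Sigma_{\rm diag}\le\sum_i\mu'_i\psi_{ii}^\theta+
\sum_i\mu_i|h_i-1|^{1-\theta}(h_i\psi_{ii})^\theta .
$$
We have $\mu'_i\le\min(\lambda_ih_i,\lambda'_i)$ and $\mu'_i\le\mu_ih_i$. So by
(\ref{restricted}) the induction hypothesis applies to $T_\pi$ with the weights
$\lambda_ih_i$, $\lambda'_i$ and $\mu'_i$. It gives
$$
\sum_i\mu'_i\psi_{ii}\le\big(1+4/K+8(\rho-1)K^4f\big)\psi .
$$
Using $\sum_i\mu'_i\le1$, the concavity of the $\theta$-th power, and
$\theta f\le g$, we bound the first sum:
$$
\sum_i\mu'_i\psi_{ii}^\theta\le\Big(\sum_i\mu'_i\psi_{ii}\Big)^\theta
\le\big(1+2/K+8(\rho-1)K^4g\big)\psi^\theta .
$$
By H\"older's inequality, $\mu_i\le\lambda_i$ and (\ref{crude}), the second sum is at
most $e^{1-\theta}M^\theta\psi^\theta$. By Claim 1,
$$
e^{1-\theta}M^\theta\le(e+K^{-2})(MK^2)^\theta=Ke+\frac1K
\le\frac2K+\frac{K^3e^2}4\le\frac2K+8K^4g .
$$
Adding the two bounds proves (\ref{goal}).
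\end{proof}

We use the lemma in the following form. If $\epsilon:=K^{-5}$ and $\rho\le K/16$,
then $8\rho K^4\epsilon\le1-\epsilon$, and so
\begin{equation}\label{mix}
(1-\epsilon)\Pind+\epsilon\Pdiag\le(1+4K^{-6})\Psi .
\end{equation}

\section{The lower bound}\label{bound}

Let $a$, $\rho$ and $W$ be as in Theorem \ref{schemebound}. Note that
$a\le K^{1/2}$ and $\rho\le\log K$. Fix a $\rho$-scheme $T_1,\dots,T_s$ with
$s\le K^a$ and with $s_0$ error tests. Call a position {\em settled by time $\tau$}
if its support lies in a block of some $T_t$ with $t\le\tau$. Any position with a
smaller support is then settled by time $\tau$ as well.

We first show that if settled positions are abundant everywhere inside $Q$, then they
can be arranged into a decomposition of the kind Lemma \ref{key} requires.

\begin{lem}\label{coupling}
Let $Q=\alpha\otimes\beta$ be a position of cost at most $c\le D-5K$, and let
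$0\le w\le W$ be an integer. Assume that every position $Q'$ of cost at most $c+2K$
supported inside the support of $Q$ satisfies $Q'(T_t^{Q'})\ge K^{-w}$ for some
$t\le\tau$.

Then there are finitely many states $(\alpha_i\otimes\beta_i,I_i)$, $i\ge0$, of cost
at most $c+5K$, and positive weights $\lambda_i$ with sum $1$, such that:
\begin{enumerate}
\item $\sum_i\lambda_i\alpha_i=\alpha$, $\ \sum_i\lambda_i\beta_i=\beta$, and
$\ \sum_i\lambda_i\,\alpha_i\otimes\beta_i\le K^{w+1}Q$.
\item $\lambda_0=7/8$ and $\alpha_0\otimes\beta_0\le2Q$.
\item The states with $i\ge1$ are positions settled by time $\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $M_0:=32K^w$. Call a probability distribution $\nu$ {\em good} if $\nu\le M_0Q$
and $\nu$ is a mixture of positions of cost at most $c+5K$ settled by time $\tau$.

\medskip\noindent
{\bf Claim 1:} {\em If $\alpha(A)\ge1/2$ and $\beta(B)\ge1/2$, then some good
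distribution is supported in $A\times B$.}

\smallskip
The state $Q|(A\times B)$ has cost at most $c+1$ and is bounded by $4Q$. As $Q$ is
safe, its refinement succeeds with probability at least $1-4\eta-2^{1-K}\ge1/2$.
Apply the hypothesis and Lemma \ref{trim}(2) to each resulting position $Q'$; this is
possible since $K^{-w}\ge2^{2-K}$. We obtain disjoint rectangles
$R\subseteq A\times B$ of total $Q$-measure at least
$\frac14\cdot\frac12\cdot\frac14K^{-w}=1/M_0$, such that each $Q|R$ is a position of
cost at most $c+5K$ settled by time $\tau$. Condition $Q$ on their union.

\medskip\noindent
{\bf Claim 2:} {\em There is a good $\nu$ whose marginals satisfy $\nu^X\le4\alpha$
and $\nu^Y\le4\beta$.}

\smallskip
We choose good distributions $\nu_1,\dots,\nu_{M_0/2}$ one at a time. At stage $\ell$
let $A$ be the set of $x$ with $\sum_{\ell'<\ell}\nu^X_{\ell'}(x)\le M_0\alpha(x)$,
and define $B$ in the same way. By Markov's inequality both sets have measure at
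least $1/2$. Let $\nu_\ell$ be given by Claim 1. Since $\nu_\ell^X\le M_0\alpha$ and
$\nu^X_\ell$ vanishes outside $A$, the sum of the marginals on $X$ never exceeds
$2M_0\alpha$, and similarly on $Y$. Take for $\nu$ the average of the $\nu_\ell$.

\medskip
Let the states with $i\ge1$ be the components of $\nu$, with their weights divided by
$8$. Put $\alpha_0:=(8\alpha-\nu^X)/7$, $\beta_0:=(8\beta-\nu^Y)/7$, and let $I_0$ be
the set $I$ of the position $Q$. Then $\alpha_0$ and $\beta_0$ are probability
distributions bounded by $\frac87\alpha$ and $\frac87\beta$. The two equations in (1)
hold, and
$\sum_i\lambda_i\,\alpha_i\otimes\beta_i\le(M_0/8+8/7)Q\le K^{w+1}Q$.
\end{proof}

Define $w_0:=a+1$ and $w_{j+1}:=(a+1)(w_j+3)^\rho$. By induction,
$w_j+3\le(a+4)^{1+\rho+\dots+\rho^j}$. So $w_j\le W$ for $j\le a$.

\begin{lem}\label{induction}
Let $0\le j\le a$ and $\tau\ge s_0$. If $Q$ is a position of cost at most
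$D-100(j+1)K^7$ that is settled by time $\tau+K^j$, then $Q(T_t^Q)\ge K^{-w_j}$ for
some $t\le\tau$.
\end{lem}

\begin{proof}
We use induction on $j$.

\medskip\noindent
{\bf The case $j=0$.} If $Q$ is settled by time $\tau$, apply Lemma \ref{trim}(1)
with $Q'=Q$. Otherwise the support of $Q$ lies in $T_{\tau+1}$, which is not an error
test. Consider its search protocol, followed by the test $T_t$ whenever the search
protocol names an index $t\le\tau$. Together they send at most $2K$ messages, each of
at most $K$ bits.

Starting from $Q$, process the messages one by one: draw the value of the message
according to the current position, condition on it, and refine. Give up if the value
had probability less than $2^{-2K}$, or if the refinement fails. Each message raises
the cost by at most $3K$.

Conditioning on a message of Bob does not change Alice's distribution, and a message
of Alice is a function of $x$. In both cases the lists that Lemma \ref{refine}
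assigns to the values of the message combine into a single list. The current position
is safe, so at each message we give up with probability at most $\eta+3\cdot2^{-K}$.
Thus we reach the end with probability at least $1/2$.

A final position is safe, so its transcript cannot name a collision. It is therefore
supported in a block of some $T_t$ with $t\le\tau$, and by Lemma \ref{trim}(1) it
gives $T_t^Q$ measure at least $1/2$. The final positions are of the form $Q|R$ for
disjoint rectangles $R$, and $Q|R$ is reached with probability $Q(R)$. Hence
$\sum_{t\le\tau}Q(T^Q_t)\ge1/4$, and some term is at least $1/(4s)\ge K^{-w_0}$.

\medskip\noindent
{\bf From $j$ to $j+1$.} Let $Q$ have cost at most $D-100(j+2)K^7$ and be settled by
time $\tau+K^{j+1}$. We define a random walk with at most $N:=16K^6$ steps. It keeps
a counter $h$ and a position settled by time $\tau+hK^j$. Initially $h=K$ and the
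position is $Q$.

Each step will raise the cost by at most $6K$, so the total increase is at most
$96K^7$. The induction hypothesis for $\tau':=\tau+(h-1)K^j$ therefore shows that the
current position satisfies the assumption of Lemma \ref{coupling}, with $w=w_j$ and
time $\tau'$. Take the states and weights given by that lemma, and make one of two
moves.
\begin{itemize}
\item With probability $1-\epsilon$, where $\epsilon=K^{-5}$, draw $i$ and $i'$
independently according to $\lambda$ and refine the state
$(\alpha_i\otimes\beta_{i'},I_i)$.
\item With probability $\epsilon$, draw one index $i$ according to $\lambda$. If
$i\ge1$, move to the position $(\alpha_i\otimes\beta_i,I_i)$ and decrease $h$ by one.
If $i=0$, refine the state $(\alpha_0\otimes\beta_0,I_0)$.
\end{itemize}
Supports never grow, so the new position is settled by the required time. The walk
stops when a refinement fails, when $h=0$, or after $N$ steps.

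\medskip\noindent
{\bf Claim 1:} {\em The walk reaches $h=0$ with probability at least $1/2$.}

\smallskip
Consider one step, from a position $\alpha\otimes\beta$. Let $J_i$ be the list that
Lemma \ref{refine} assigns to $\alpha_i$ and $I_i$; it does not depend on $i'$. In a
move of the first kind, the probability of a collision in this list is
$$
\sum_x\sum_i\lambda_i\alpha_i(x)\,
\beta\{y:(x,y)\mbox{ has a collision in }J_i(x)\} .
$$
This is at most $\eta$: choose the worst $i$ for each $x$, and use that
$\alpha\otimes\beta$ is safe. For $\alpha_0\otimes\beta_0$ the corresponding
probability is at most $2\eta$. So a step ends in a failed refinement with
probability at most $3\eta$, and some step does with probability at most
$3\eta N=48/K$.

Whatever happened before, a step decreases $h$ with probability $\epsilon/8$. As
$N\epsilon/8=2K$, the Chernoff bound shows that the probability of making $N$ steps
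with fewer than $K$ decreases is at most $\exp(-K/4)$. This proves the claim.

\medskip
Now take the potential of Section \ref{potential} with $w=w_j$, so that
$\theta=1/(w_j+3)$, and put
$$
\Phi(Q'):=\sum_{t\le\tau}\Psi_{T_t^Q}(Q') .
$$
The tests $T_t^Q$ are those of the initial position and stay fixed during the walk.

\medskip\noindent
{\bf Claim 2:} {\em The expected value of $\Phi$ at the end of the walk is at most
$\exp(64)\,\Phi(Q)$.}

\smallskip
By Lemma \ref{coupling}(1), inequality (\ref{mix}) applies with
$\lambda'_i=\mu_i=\lambda_i$. So the choice of the indices multiplies the expected
value of $\Phi$ by at most $1+4K^{-6}$. By superadditivity, refining does not
increase it. Finally, $(1+4K^{-6})^N\le\exp(64)$.

\medskip
When $h=0$ the position is settled by time $\tau$, and then $\Phi\ge1/2$ by Lemmas
\ref{trim}(1) and \ref{basic}. The two claims and the upper bound in Lemma
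\ref{basic} give
$$
\frac{\exp(-64)}4\le\Phi(Q)\le4K^a\max_{t\le\tau}Q(T_t^Q)^{\theta^\rho}.
$$
As $K$ is large, some $t\le\tau$ has $Q(T_t^Q)^{\theta^\rho}\ge K^{-(a+1)}$. This
says that $Q(T_t^Q)\ge K^{-w_{j+1}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{schemebound}]
The uniform distribution $Q$ with $I=\emptyset$ is a position of cost $0$, and
$100(a+1)K^7\le D$. It lies in the only block of $T_s$, so it is settled by time
$s_0+K^a$. Lemma \ref{induction} with $j=a$ and $\tau=s_0$ gives an error test $T_t$
with $Q(T_t)\ge Q(T_t^Q)\ge K^{-W}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{protocols}]
Choose a constant $a$ with $K^a\ge2n^d$. Let $C$ be the value of $W$ for this $a$ and
for $3\rho+4$ rounds. It is a constant, so $C\le K^{1/2}$ for large $n$. By Lemma
\ref{toscheme}(1) and Theorem \ref{schemebound}, the error in (1) is at least
$K^{-C}/2>n^{-C}$.

A refutation as in (2) would be $\delta$-random for $\delta:=K^{-C}/4$. By Lemma
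\ref{toscheme}(2) it would give a $\rho$-scheme of length at most $K^a$ whose error
tests all have density less than $K^{-C}$. This contradicts Theorem
\ref{schemebound}, since $W$ increases with the number of rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the lines have $\rho$-round protocols with at most $n^\gamma$ bits, and
let $a\ge1$ be such that $W\le K^{1/2}$. An ordinary refutation is $\delta$-random
for every $\delta$, so Lemma \ref{toscheme}(2) applies with
$\delta:=K^{-W}/4\ge2^{-K^{2/3}}$. The error tests of the resulting scheme have
density less than $K^{-W}$, and Theorem \ref{schemebound} gives $2k>K^a$.

For $\rho=1$ we have $W=(a+4)^{a+1}$, and we may take
$a=\lfloor\log K/(4\log\log K)\rfloor$. This proves (3).

For $2\le\rho\le(\log n)^{1/10}$ take $a=\lfloor\log\log K/(2\log\rho)\rfloor\ge1$.
Then $1+\rho+\dots+\rho^a\le2\rho^a\le2(\log K)^{1/2}$, so $W\le K^{1/2}$. This
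proves (2).

For (1), let each line have a protocol with $L$ bits. Fix the coins and cut the
protocol tree into layers of depth $h:=\lfloor(\gamma/2)\log n\rfloor$. To cross a
layer, Alice sends her move at each of her nodes in the current subtree of depth $h$,
and Bob replies with the node reached. In the last layer he outputs the answer
instead. This takes at most $2\lceil L/h\rceil$ rounds and at most
$\lceil L/h\rceil(2^h+h)\le n^\gamma$ bits. The number of rounds is $O(1)$ if
$L=O(\log n)$, and $(\log n)^{o(1)}$ if $L=(\log n)^{1+o(1)}$. Now apply (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{mixed}]
We check that each atom can be evaluated with error $1/n$ using $O(1)$ rounds and
$O(n^{\gamma/4}\log n)$ bits.

An atom (a) says that a vector known to Alice equals a vector known to Bob, and Alice
sends a random hash of $O(\log n)$ bits. For (c), she sends the values $f_i$ modulo a
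random prime of $O(\log n)$ bits. An atom (b) compares a number known to Alice with a
number known to Bob. Replacing them by their ranks among all possible values, we may
assume that they are integers of $O(n^2)$ bits. The players cut them into
$\lceil n^{\gamma/4}\rceil$ pieces, Alice sends a hash of each piece, Bob names the
first piece in which they differ, and they continue inside that piece. After
$O(1/\gamma)$ iterations Bob knows the first differing bit, if there is one.

Evaluating all atoms of a line in parallel takes $O(1)$ rounds and at most $n^\gamma$
bits, so Theorem \ref{main}(2) applies.
\end{proof}

\end{document}
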